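# Semi-parametric Markov models for multi-type point patterns with type-specific confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

Unobserved spatial variables rarely act in the same way on all types of points. We study Markov point processes with $p$ types whose non-parametric trends are linear combinations of $q$ latent fields, where $q$, the loadings and the fields are all unknown. The trends must be bounded away from zero and infinity, have limiting spatial averages, and satisfy an overlap condition with the covariates. They need not be smooth or independent of the covariates.

We show that all covariate and interaction contrasts can be estimated from one pattern at the parametric rate if the span of the loadings is *irreducible*, that is, does not split over two groups of types. This holds for generic loadings whenever $q\le p-1$. The result covers Geyer and Strauss interactions without hard core and, under a non-degeneracy condition, other bounded repulsive pair potentials of finite range. The estimator also recovers $q$ and needs no mixing assumption. If the span is reducible, some contrasts of covariate effects, and of Lipschitz potentials shaped like a non-negative covariance function, cannot be estimated uniformly at faster than a logarithmic rate.

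## 1 Introduction

When the points of a pattern come in several types, such as tree species or industries, one usually wants to know how each type responds to covariates and to nearby points. Multi-type Markov point processes describe both effects through the Papangelou conditional intensity (e.g. Rajala et al., 2018). However, both can be imitated by spatial variables that were not recorded. In economics this is the problem of telling spillovers from natural advantage (Ellison and Glaeser, 1997).

Jensen, Coeurjolly and Waagepetersen (2025), henceforth JCW, address it by multiplying all the conditional intensities by one unspecified function $\phi_0$. In the tradition of Diggle and Rowlingson (1994) and Hessellund et al. (2022a), they remove $\phi_0$ by conditioning and estimate contrasts between types at the parametric rate. Their essential assumption is that the confounders multiply every type by the same factor. Yet natural advantage is specific to an industry, and habitat preference to a species. If two types favour the same unrecorded districts, then the type of a point can be predicted from its neighbours even without interaction.

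In this paper we ask how much type-specific confounding can be tolerated. Each type receives its own non-parametric factor $\xi_i$, and $L\subseteq\mathbb R^p$ denotes the unknown space spanned by the values of $\xi=(\xi_1,\dots,\xi_p)^\top$. The common factor model is the case $\dim L=1$. Under boundedness, averaging and overlap conditions on $\xi$, we obtain the following dichotomy.

* If $L$ is irreducible, all the contrasts of the common factor model remain estimable at the parametric rate (Theorem 1). This holds for Geyer and Strauss interactions without hard core, and for other bounded repulsive pair potentials under a non-degeneracy condition. Generic spaces of dimension up to $p-1$ are irreducible. Thus $p$ species living in $p-1$ unmapped habitats, with generic unknown preferences, are covered.
* If $L$ is reducible, in particular if $\dim L=p$, then some contrasts cannot be estimated uniformly at any polynomial rate (Theorem 2). These are contrasts of covariate effects and of certain Lipschitz potentials. The conclusion persists if the values of $\xi$ are known to lie in a given non-linear cone.

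Our estimator reweights the points by the inverse of the parametric part of the conditional intensity, as in Stoyan and Grabarnik (1991) and Baddeley et al. (2005). It then seeks the parameter for which a matrix of reweighted moments has the smallest rank. Eliminating latent factors by unknown linear combinations is familiar from panel data (Holtz-Eakin et al., 1988; Ahn et al., 2013), and infinite families of moment conditions are used by Carrasco and Florens (2000).

The difficulty here is identification. The information about the latent fields comes from neighbouring points, and these same points carry the interaction. Our main step is to prove that no wrong contrast gives a matrix of minimal rank, and that the sensitivity is non-singular.

To our knowledge, earlier work that goes beyond a common factor relies on other kinds of information. Hessellund et al. (2022b) add latent Gaussian fields with type-specific loadings, but have no Markov interaction. Vihrs et al. (2022) fit a Strauss process with a log Gaussian trend, and Sickert Karam et al. (2026) use replicated patterns. For covariate effects, Tang et al. (2026) obtain identification from assumptions on the spatial covariance, and Pan (2026) obtains partial identification in Poisson models. In Gaussian graphical models, Chandrasekaran et al. (2012) separate interactions from latent factors by sparsity. We need no parametric law for the latent fields, no replicates and no sparsity.

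## 2 Background on multi-type Markov point processes

Let $\mathcal M=\{1,\dots,p\}$ with $p\ge2$. A configuration $y$ is a locally finite set of marked points $(u,i)\in\mathbb R^d\times\mathcal M$, and $x_i$ is the set of locations of type $i$. For a random configuration we write $Y$ and $X_i$. Further, $Y_B$ is the part of $Y$ in $B$, and $N(B)$ is its number of points. The closed ball with centre $u$ and radius $R$ is $B(u,R)$.

A finite process on a bounded set $W$ has density proportional to a function $g$ with respect to the unit rate Poisson process. Its conditional intensity is $\lambda\{(u,i),y\}=g\{y\cup(u,i)\}/g(y)$ for $(u,i)\notin y$. We assume that $\lambda$ depends on $y$ only through the points in $B(u,R)$, so that it also makes sense for infinite $y$. Finite and infinite processes with conditional intensity $\lambda$ are characterized by the GNZ formula (Nguyen and Zessin, 1979),
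$$
\mathbb E\sum_{(u,i)\in Y}F\{(u,i),Y\setminus(u,i)\}=\mathbb E\sum_{i=1}^p\int F\{(u,i),Y\}\,\lambda\{(u,i),Y\}\,\mathrm du .
$$
We also use its iterates for sums over distinct tuples of points. Given the configuration $y$ outside a bounded set $B$, the density of $Y_B$ at $y'$ is proportional to $g(y\cup y')/g(y)$. This ratio involves only the points within distance $R$ of $B$.

## 3 Semi-parametric modelling and methodology

### 3.1 Markov point processes with several latent fields

We take
$$
g(y)=\Big\{\prod_{(u,i)\in y}\xi_i(u)\Big\}\exp\{\gamma^\top v(y)\},\qquad
\gamma^\top v(y)=\sum_{(u,i)\in y}\gamma_{i0}^\top z(u)+U_\gamma(y).
$$
With $v\{(u,i),y\}=v\{y\cup(u,i)\}-v(y)$, this gives
$$
\lambda\{(u,i),y\}=\xi_i(u)\exp[\gamma^\top v\{(u,i),y\}]. \tag{1}
$$
The observed covariate vector $z(u)$ contains no intercept and may be absent. The unobserved measurable field $\xi$ takes values in an unknown subspace $L\subseteq\mathbb R^p$ of unknown dimension $q$. Equivalently,
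$$
\xi_i(u)=\sum_{k=1}^q a_{ik}\,\phi_{0k}(u)
$$
for latent fields $\phi_{0k}$ and a loading matrix $A=(a_{ik})$ with column space $L$. Such additive factorizations of intensities are used by, for example, Miller et al. (2014). Hidden habitats correspond to fields $\phi_{0k}$ with disjoint supports.

The interaction $U_\gamma$ is linear in the remaining components of $\gamma$ and is of one of two kinds.

* **(P) Pair interaction.** Here $U_\gamma(y)=\sum_{\{(u,i),(u',j)\}\subseteq y}\Psi^\gamma_{ij}(u'-u)$ with $\Psi^\gamma(r)=\Psi^\gamma(-r)^\top$. For every $\gamma$, the matrix function $\Psi^\gamma$ is bounded, is continuous at $0$ and almost everywhere, and has compact support in $\{\|r\|<R\}$. The true parameter satisfies $\Psi^\gamma_{ij}\le0$. Multi-type Strauss and Poisson processes are special cases.
* **(G) Geyer interaction.** As in JCW,
$$
U_\gamma(y)=\sum_{i,j=1}^p\gamma_{ij}\sum_{u\in x_i}\min\Big\{2^{-1(i=j)}\sum_{u'\in x_j\setminus u}1(\|u-u'\|\le R_{ij}),\;c_{ij}\Big\},
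$$
with known $0<R_{ij}<R/2$ and $0<c_{ij}<\infty$. The $\gamma_{ij}$ may have either sign.

A parameter vector $\delta$ is called *type-blind* if $\delta_{10}=\dots=\delta_{p0}$ and, in addition,

* in case (P), all entries of $\Psi^\delta(r)$ are equal for almost every $r$;
* in case (G), $\delta_{ij}=0$ for all $i,j\in\mathcal M$.

For such $\delta$, the quantity $\delta^\top v\{(u,i),y\}$ does not depend on $i$, for almost every $u$.

Let the columns of $T$ be a basis of a complement of the type-blind subspace, and write $\gamma=T\beta+\gamma^\circ$ with $\gamma^\circ$ type-blind. Our target is the vector of *contrasts* $\beta$. The conditional pseudo likelihood of JCW also depends on $\gamma$ only through $\beta$.

### 3.2 Minimum rank estimation

Let $z$ take values in a compact set. Define the neighbourhood of $u$ in $y$ by
$$
\omega(u,y)=\Big(z(u),\ \big\{(u'-u,\,j,\,z(u')):(u',j)\in y,\ \|u'-u\|\le 2R\big\}\Big).
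$$
It lies in the disjoint union $\Omega$ of the compact spaces $\Omega_k$ of neighbourhoods with $k$ points. We can write $v\{(u,i),y\}=v_i\{\omega(u,y)\}$, and we put $t_i=T^\top v_i$. For $(u,i)\in Y$, let $\omega_u=\omega\{u,Y\setminus(u,i)\}$.

Fix continuous functions $h_1,h_2,\dots$ on $\Omega$ with $\sum_m\|h_m\|_\infty^2<\infty$, such that no non-zero finite signed measure integrates all of them to zero. A rescaled dense sequence in $C_0(\Omega)$ will do. For a set $D_n$ lying at least $2R$ inside the observation window, define the $p\times\infty$ matrix
$$
H_n(\beta')_{im}=\frac1{|D_n|}\sum_{u\in X_i\cap D_n}h_m(\omega_u)\exp\{-\beta'^\top t_i(\omega_u)\}.
$$
It belongs to the Hilbert space $\mathcal H$ of $p\times\infty$ matrices with finite Frobenius norm.

For $b\in L^\perp$, equation (1) gives
$$
\sum_{i=1}^p b_i\exp[-\beta^\top t_i\{\omega(u,y)\}]\,\lambda\{(u,i),y\}
=\exp[\gamma^{\circ\top}v\{(u,1),y\}]\;b^\top\xi(u)=0 \tag{2}
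$$
for almost every $u$. Let $P$ be the orthogonal projection onto $L^\perp$. By (2) and the GNZ formula, $PH_n(\beta)$ has mean zero. So $H_n(\beta)$ should be close to a matrix of rank at most $q$.

Let $\Phi_{n,q'}(\beta')$ be the sum of the $p-q'$ smallest eigenvalues of the $p\times p$ matrix $H_n(\beta')H_n(\beta')^\top$. Equivalently, it is the minimum of $\|P'H_n(\beta')\|^2$ over orthogonal projections $P'$ of rank $p-q'$. Choose a compact parameter set $\mathcal B$ and numbers $\tau_n\to0$ with $|D_n|\tau_n\to\infty$, and set
$$
\hat q_n=\min\Big\{q'\ge1:\min_{\mathcal B}\Phi_{n,q'}\le\tau_n\Big\},\qquad
(\hat\beta_n,\hat P_n)\in\operatorname*{argmin}_{\beta'\in\mathcal B,\ \operatorname{rank}P'=p-\hat q_n}\|P'H_n(\beta')\|^2 .
$$
The latent fields are never estimated, and there is no shrinking bandwidth.

### 3.3 Identifiability

Write $\odot$ for the coordinatewise product, $\mathbf e_i$ for the unit vectors of $\mathbb R^p$, and $\mathbf 1_I$ for the indicator vector of $I\subseteq\mathcal M$.

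**Definition.** The space $L$ is *reducible* if $\mathbf 1_I\odot L\subseteq L$ for some non-empty $I\ne\mathcal M$, and *irreducible* otherwise.

Reducibility means that the types in $I$ can be multiplied by a spatial factor of their own without leaving the model. Equivalently, the ranks of the rows of $A$ in $I$ and of those outside $I$ add up to $q$.

Hence $L$ is reducible if $q=p$. It is irreducible if $q<p$ and any $q$ rows of $A$ are linearly independent. This includes the common factor model, and almost every $A$ with $q\le p-1$. We use irreducibility through the following lemma.

**Lemma 1.** *Let $L$ be irreducible. For all $i\ne j$ there are $b\in L^\perp$ and $s\in L$ with $b\odot s=\mathbf e_i-\mathbf e_j$. Consequently, a vector $a$ has equal entries if $a^\top(b\odot s)=0$ for all $b\in L^\perp$ and $s\in L$, that is, if $a\odot L\subseteq L$.*

*Proof.* The minimal non-empty supports of vectors in $L^\perp$ are the circuits of the matroid formed by the rows of $A$. In any matroid, being equal or lying in a common circuit is an equivalence relation (Whitney, 1935; Oxley, 2011, Section 4.1).

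The space $L^\perp$ is spanned by its vectors of minimal support. So every equivalence class $I$ satisfies $\mathbf 1_I\odot L^\perp\subseteq L^\perp$, and hence $\mathbf 1_I\odot L\subseteq L$. There is therefore only one class.

Choose $b\in L^\perp$ whose support is a circuit $I_0$ containing $i$ and $j$. By minimality, all vectors of $L^\perp$ supported in $I_0$ are multiples of $b$. The projection of $L$ on the coordinates in $I_0$ is thus the whole hyperplane orthogonal to $b$. Take $s\in L$ with projection $\mathbf e_i/b_i-\mathbf e_j/b_j$. ∎

### 3.4 Approximate covariance matrix

Let $D_n$ be a union of unit lattice cubes $Q$. Write $Q\sim Q'$ if the cubes are within distance $2R$ of each other, including $Q=Q'$. With $h=(h_1,h_2,\dots)^\top$, put
$$
\zeta_Q=\sum_{(u,i)\in Y_Q}P\mathbf e_i\,h(\omega_u)^\top e^{-\beta^\top t_i(\omega_u)},\qquad
\Sigma_n=\frac1{|D_n|}\sum_{Q\sim Q'}\zeta_Q\otimes\zeta_{Q'} .
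$$
Let $\hat\Sigma_n$ be $\Sigma_n$ with $(\hat\beta_n,\hat P_n)$ in place of $(\beta,P)$. The estimated sensitivity is the linear map
$$
\hat J_n(\dot\beta,M)=\hat P_n\,\partial H_n(\hat\beta_n)\dot\beta+MH_n(\hat\beta_n),
$$
where $\partial$ denotes the derivative and $M$ ranges over the matrices with $M=\hat P_nM(I_p-\hat P_n)$. Let $\hat K_n$ be the $\dot\beta$-component of $(\hat J_n^*\hat J_n)^{-1}\hat J_n^*$, or zero if the inverse does not exist. The approximate covariance matrix of $\hat\beta_n$ is $\hat V_n/|D_n|$, where $\hat V_n=\hat K_n\hat\Sigma_n\hat K_n^*$.

## 4 Asymptotic results

We consider a sequence of bounded observation windows $W_n$. The fields $\eta=(z,\xi)$ may depend on $n$, while $\gamma$ and $L$ are fixed. We use the following conditions, which are discussed after Theorem 1.

**C.1** The set $D_n$ is a finite union of unit lattice cubes, $|D_n|\to\infty$, and $B(u,2R)\subseteq W_n$ for $u\in D_n$. The process $Y$ is either the finite process (1) on $W_n$, or a process (1) on $\mathbb R^d$ that satisfies
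$$
\sup_{n,u}\mathbb E\exp[tN\{B(u,1)\}]<\infty\quad\text{for all }t>0. \tag{3}
$$

**C.2** The interaction is of type (P) or (G), and $\beta$ is interior to $\mathcal B$. The field $z$ takes values in a fixed compact set, and $\xi$ takes values in $L\cap[\kappa^{-1},\kappa]^p$ for some unknown $\kappa<\infty$.

**C.3** For $u_n$ uniform on $D_n$, the finite-dimensional distributions of $\eta(u_n+\cdot)$ converge to those of a random field $\eta^*=(z^*,\xi^*)$ that is continuous in probability. We write $\mathbb E^*$ for expectation over $\eta^*$, and put $Z=z^*(0)$ and $S=\xi^*(0)$.

**C.4** The covariance matrix of $Z$ is non-singular, and $\mathbb E^*(SS^\top\mid Z)$ has rank $q$ almost surely.

**C.5** In case (P), at least one of the following holds:

* (a) the potentials are step functions of $\|r\|$ with finitely many steps;
* (b) no non-zero quadratic form on $L$ vanishes almost surely at $S$;
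* (c) $S$ lies almost surely on finitely many rays.

**Theorem 1.** *Assume C.1–C.4.*

*(i) $\mathbb P(\hat q_n=q)\to1$.*

*(ii) If $L$ is irreducible, then $\hat\beta_n\to\beta$ and $\hat P_n\to P$ in probability.*

*(iii) If $L$ is irreducible and C.5 holds, then*
$$
\|\hat\beta_n-\beta\|+\|\hat P_n-P\|=O_{\mathbb P}(|D_n|^{-1/2}).
$$
*Moreover, the pairs $(|D_n|^{1/2}(\hat\beta_n-\beta),\hat V_n)$ are tight. In every subsequential limit, the first component is $N(0,V)$ given the second component $V$. In particular, if the smallest eigenvalue of $\hat V_n$ is bounded away from zero in probability, then*
$$
|D_n|^{1/2}\hat V_n^{-1/2}(\hat\beta_n-\beta)\xrightarrow{d}N(0,I).
$$

The proof is given in Appendices A–C. It uses no mixing, ergodicity or uniqueness property of $Y$.

The bound (3) holds automatically for the finite process (Lemma 2) and, by Poisson domination, for any locally stable process. We avoid assuming local stability because it fails in case (G) when $\gamma_{lj}>0$ for some $l\ne j$. Indeed, the conditional intensity of type $j$ next to a tight cluster of type $l$ points then grows exponentially with the size of the cluster.

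Condition C.3 says that spatial averages settle down. For $D_n=[0,n]^d$ it holds for almost every realization of a measurable stationary ergodic field, for periodic fields, and for fields of the form $\bar\eta(u/n)$. The fields may be discontinuous and may vary on a scale much smaller than $R$.

Condition C.4 is an overlap condition. The confounders may depend strongly on the covariates, but must still span $L$ when the covariates are held fixed. The rank requirement is void for $q=1$.

Condition C.5 imposes nothing on Geyer, Strauss or Poisson models. For other potentials it holds for hidden habitats and whenever $S$ has a density on $L$. It always holds for $q\le2$, since a non-zero quadratic form on a plane vanishes on at most two lines.

We now turn to the converse. Fix a basis $s^1,\dots,s^q$ of $L$ with positive entries, for instance values taken by $\xi$. Let $\mathcal F_n(\alpha)$ consist of the measurable fields that equal $\xi$ outside a subset of $W_n$ of volume at most $2\alpha|W_n|$, and on that subset take values $ts^k$ with $1/2\le t\le3/2$. Write $x_I=\bigcup_{i\in I}x_i$.

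**Theorem 2.** *Let $Y$ be the finite process on a cube $W_n$ with $|W_n|\to\infty$, and assume C.2. Suppose that $\mathbf 1_I\odot L\subseteq L$ for a non-empty $I\neq\mathcal M$. Let $\dot\gamma$ be a parameter vector such that*
$$
\dot\gamma^\top v(y)=\sum_{u\in x_I}a^\top z(u)+\sum_{\{u,u'\}\subseteq x_I}\psi(u'-u),
$$
*where $a$ is a vector and $\psi\ge0$ is a Lipschitz covariance function of range less than $R$. Either may be zero, and $\psi=0$ in case (G). Let $0<\epsilon_n=o(1/\log|W_n|)$ and $\gamma_n=\gamma-\epsilon_n\dot\gamma$.*

*Then there are $\alpha_n\to0$ such that every sequence of tests $\varphi_n$ satisfies*
$$
\liminf_{n\to\infty}\Big\{\sup_{\xi'\in\mathcal F_n(\alpha_n)}\mathbb E_{\gamma,\xi'}\varphi_n+\sup_{\xi'\in\mathcal F_n(\alpha_n)}\mathbb E_{\gamma_n,\xi'}(1-\varphi_n)\Big\}\ge1 .
$$

The proof is given in Appendix D. Unless $a$ and $\psi$ both vanish, $\dot\gamma$ is not type-blind. So no estimator of $\beta$ has error $o_{\mathbb P}(\epsilon_n)$ uniformly over these two families of models.

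The two theorems apply to the same classes of fields. Changing $\xi$ on a vanishing fraction of the window preserves C.3–C.5, provided $|D_n|/|W_n|$ is bounded below. Also, the proof of Theorem 1 allows a true parameter $\gamma_n\to\gamma$. For irreducible $L$, the parametric rate is therefore uniform over $\mathcal F_n(\alpha_n)$.

Theorem 2 also explains why the *linear* span is the relevant object. If $\xi$ and the $s^k$ take values in some cone, then so do all fields in $\mathcal F_n(\alpha_n)$. Consider, for example, the log-linear model $\xi_i=\phi_0\exp(a_i\phi_1)$ with distinct $a_i$, where $\phi_1$ is a single latent variable. Generalized Vandermonde matrices are non-singular, so $L$ is irreducible if $\phi_1$ takes fewer than $p$ values. Otherwise $L=\mathbb R^p$, and Theorem 2 applies even if the $a_i$ are known.

## 5 Discussion

Under C.1–C.5, one unknown linear relation involving the trends of all types can replace the $p-1$ relations imposed by a common factor. Recording more types therefore protects against more confounders. The bank data of JCW have two types, for which irreducibility means $q=1$. Those data are aggregated from five banks, however, and treating each bank as a type would generically allow four latent fields. Within model (1), Theorem 1(i) also gives a consistent check of the common factor assumption.

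Several questions remain open. Unlike JCW, we exclude hard cores and trends that vanish. We treat ranges and saturation levels as known, and we prove that the sensitivity is non-singular but not that the limiting variance is. Theorem 2 says nothing about Strauss or Geyer interaction parameters when $L$ is reducible, or about log-linear models with prescribed smoothness. Finally, the criterion is not convex in general, and we have not studied computation, finite-sample behaviour or the best choice of the functions $h_m$.

## Appendix A. Limits of spatial averages

The letter $C$ denotes finite constants that do not depend on $n$. We have $\|v_i\|\le C(1+k)$ on $\Omega_k$. Moreover, suppose that $y'$ lies in a set $B$ and that $y$ has $k$ points within distance $R$ of $B$. Then
$$
g(y\cup y')/g(y)\le e^{C(|y'|+k)}. \tag{4}
$$
In case (P) this follows from $\Psi^\gamma\le0$. In case (G), each point contributes a bounded amount to $U_\gamma$, and the contributions of distant points do not change.

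**Lemma 2.** *Under C.2, the finite process on $W_n$ satisfies (3).*

*Proof.* For a unit lattice cube $Q$, let $N^\partial$ count the points in the $m_0$ other cubes within distance $R$. Consider the conditional law of $Y_Q$ given the outside. Its normalizing constant is at least the contribution of the empty configuration, so by (4) its density is at most $Ce^{C\{N(Q)+N^\partial\}}$. For $m\ge1$, Jensen's inequality then gives
$$
\mathbb E(e^{tN(Q)}\mid Y_{Q^c})\le\{\mathbb E(e^{mtN(Q)}\mid Y_{Q^c})\}^{1/m}\le C_{m,t}\,e^{CN^\partial/m}.
$$
Let $\mu=\max_Q\mathbb Ee^{tN(Q)}$, which is finite by (4). Choose $m\ge 2Cm_0/t$. Hölder's inequality gives $\mu\le C_{m,t}\mu^{1/2}$, so $\mu\le C_{m,t}^2$. ∎

Call a family $(\vartheta_Q)$, indexed by the cubes of $D_n$, *local* if $\vartheta_Q$ depends only on the $k$ points within a fixed distance of $Q$ and $\|\vartheta_Q\|\le Ce^{Ck}$. By (3), all its moments are uniformly bounded. Call it *centred* if $\vartheta_Q$ has mean zero given the points beyond some fixed distance from $Q$. Distant members of a local centred family are uncorrelated, so
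$$
\mathbb E\Big\|\sum_Q\vartheta_Q\Big\|^2\le C|D_n|. \tag{5}
$$

The family $(\zeta_Q)$ of Section 3.4 is local. By (2) and the GNZ formula,
$$
\mathbb E(\zeta_Q\mid Y_{Q^c})=0. \tag{6}
$$
Put $\Xi_n=|D_n|^{-1/2}\sum_Q\zeta_Q=|D_n|^{1/2}PH_n(\beta)$. Let $\nu_{n,i}$ be the measure on $\Omega$ that gives mass $1/|D_n|$ to each $\omega_u$ with $u\in X_i\cap D_n$.

**Lemma 3.** *Assume C.1–C.3. Every subsequence has a further subsequence along which the patterns can be realized on one probability space so that the following hold almost surely.*

*(a) For every integer $m\ge1$, the average of $\exp[mN\{B(u,m)\}]$ over $u\in D_n$ converges to a finite limit. The measures $\nu_{n,i}$ converge weakly to measures $\nu_i$. The maps $H_n$ and $\partial H_n$ converge locally uniformly to $H$ and $\partial H$, where*
$$
H(\beta')_{im}=\int h_m\,e^{-\beta'^\top t_i}\,\mathrm d\nu_i .
$$

*(b) There is a measurable function $w$ of $\eta^*$, with $0<w\le1$ and depending on the outcome, that has the following property. Let $F_1,\dots,F_p$ be measurable functions of the central covariate value and the marked lags of a neighbourhood, bounded on each $\Omega_k$. If $\sum_iF_ie^{-\gamma^\top v_i}\nu_i=0$ on each $\Omega_k$, then*
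$$
\mathbb E^*\Big[w\,f(Z)\prod_{l=1}^k\xi^*_{j_l}(r_l)\sum_{i=1}^pS_iF_i(Z,y)\Big]=0,\qquad y=\{(r_l,j_l)\}_{l\le k}, \tag{7}
$$
*for all $k\ge0$, all types $j_l$, all continuous $f$ and almost all $(r_1,\dots,r_k)\in B(0,R)^k$.*

*(c) $(\Xi_n,\Sigma_n)$ converges to a limit $(\Xi,\Sigma)$. Given $(\nu_1,\dots,\nu_p,\Sigma)$, the limit $\Xi$ is centred Gaussian with covariance operator $\Sigma$.*

*Proof.* **Two approximations.** Let $w_n(u)$ be the indicator that $B(u,2R)$ contains no point of $Y$. Let $\pi_n(u)$ be its conditional mean given the points outside that ball. By (4),
$$
\pi_n(u)\ge C^{-1}\exp[-CN\{B(u,3R)\}]. \tag{8}
$$
A *cylinder function* is a continuous function of finitely many values of a field. For such a function $G$, let
$$
\Lambda_n(G)=\frac1{|D_n|}\int_{D_n}w_n(u)\,G\{\eta(u+\cdot)\}\,\mathrm du .
$$
By (5), replacing $w_n$ by $\pi_n$ changes $\Lambda_n(G)$ by $o_{\mathbb P}(1)$. This is the first approximation.

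Let $\Omega_k^\circ\subseteq\Omega_k$ be the open set where all lags are shorter than $R$. For continuous $F$ with compact support in $\Omega_k^\circ$, define the cylinder function
$$
G_{F,i,y}(\eta)=F\{\omega(0,y)\}\,g\{y\cup(0,i)\},
$$
with $\omega$ and $g$ computed from $\eta$. The second approximation is
$$
\int F\,\mathrm d\nu_{n,i}=\frac1{k!}\sum_{j_1,\dots,j_k}\int_{B(0,R)^k}\Lambda_n(G_{F,i,y})\,\mathrm dr+o_{\mathbb P}(1). \tag{9}
$$
To see this, write the left side as a sum over a point $u$ and $k$ further points within distance $R$ of it, with the indicator that $B(u,2R)$ contains no other point. On that event the $k+1$ points do not interact with the rest of the pattern. The iterated GNZ formula therefore shows that the cube-wise differences between the two sides form a centred family. The family is also local, so (5) applies.

**The subsequence.** Take the countable set of polynomials $G$ with rational coefficients and rational lags, and countable dense sets of functions $F$. Consider the following statistics:

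* the averages in (a) and the measures $\nu_{n,i}$;
* the numbers $\Lambda_n(G)$ and the errors in the two approximations;
* $\Xi_n$ and $\Sigma_n$.

Each is tight. For $\nu_{n,i}$ this follows from (3) and the compactness of the $\Omega_k$. For $\Xi_n$, column $m$ has second moment at most $C\|h_m\|_\infty^2$ by (5). For $\Sigma_n$, in the Hilbert–Schmidt norm, block $(m,m')$ has second moment at most $C\|h_m\|^2_\infty\|h_{m'}\|_\infty^2$.

By the theorems of Prokhorov and Skorokhod, we may assume that all these statistics converge almost surely along a subsequence. We extend the probability space so that it carries patterns with these statistics.

**Part (a).** By the iterated GNZ formula and (3), the lags have a density under $\mathbb E\nu_{n,i}$ that is bounded on each $\Omega_k$, uniformly in $n$. Fatou's lemma, applied to open sets, shows that a given null set of lags almost surely has $\nu_i$-measure zero. Hence $t_i$ is continuous $\nu_i$-almost everywhere.

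The averages in (a) give uniform integrability, so $H_n$ and $\partial H_n$ converge entrywise. They also bound column $m$ of $H_n$, and of its first two derivatives, by a multiple of $\|h_m\|_\infty$, locally uniformly in $\beta'$. The convergence is therefore locally uniform in $\mathcal H$.

**Part (b).** By C.3, $\limsup_n|\Lambda_n(G)|\le\mathbb E^*|G|$ for every cylinder function $G$, and the same holds with $\pi_n$ in place of $w_n$. Our polynomials are dense among the integrable functions of $\eta^*$, by continuity in probability. Hence
$$
\Lambda_n(G)\to\mathbb E^*(wG)
$$
for all cylinder functions and some $0\le w\le1$. The version with $\pi_n$ has the same limit.

Let $\bar N<\infty$ bound the spatial averages of $N\{B(u,3R)\}$. For $0\le G\le1$ and $m>0$, (8) and Markov's inequality give
$$
\mathbb E^*(wG)\ge C^{-1}e^{-Cm}(\mathbb E^*G-\bar N/m).
$$
By approximation this also holds for $G=1(w=0)$. The event $w=0$ thus has probability at most $\bar N/m$ for every $m$, so $w>0$ almost surely.

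Dominated convergence in (9) now yields
$$
\int F\,\mathrm d\nu_i=\frac1{k!}\sum_{j_1,\dots,j_k}\int_{B(0,R)^k}\mathbb E^*\big[w\,F\{\omega(0,y)\}\,g\{y\cup(0,i)\}\big]\,\mathrm dr .
$$
Both sides define finite measures on $\Omega_k^\circ$, so the identity extends to bounded measurable $F$ on that set. Apply it to
$$
F=F_i\,e^{-\gamma^\top v_i}\,e^{-\gamma^\top v(y)}f(Z)\,\varphi(y),
$$
where $\varphi$ is any bounded measurable function of the marked lags, and sum over $i$. The exponential factors cancel against $g$, and (7) follows.

**Part (c).** We adapt the method of Bolthausen (1982), which was used for conditionally centred fields by Jensen and Künsch (1994) and Comets and Janžura (1998). Fix $c\in\mathcal H$, and put $s_n=\langle c,\Xi_n\rangle$ and $\sigma_n=\langle c,\Sigma_nc\rangle$. Let $\Theta_n$ be a finite vector of entries of $\Sigma_n$ and of integrals of bounded continuous functions against the $\nu_{n,i}$. Each component is the average of a local family.

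Obtain $s_n^Q$ by omitting from $s_n$ the terms with $Q'\sim Q$. Obtain $\Theta_n^Q$ by omitting from $\Theta_n$ the boundedly many terms that can depend on $Y_Q$. For bounded Lipschitz $\varphi$, (6) gives
$$
\mathbb E\big\{\langle c,\zeta_Q\rangle\,e^{\mathrm its_n^Q}\varphi(\Theta_n^Q)\big\}=0 .
$$
In every moment norm, $s_n-s_n^Q=O(|D_n|^{-1/2})$ and $\Theta_n-\Theta_n^Q=O(|D_n|^{-1})$. Expanding the exponential around $s_n$ and summing over $Q$ gives
$$
\mathbb E\big\{(s_n-\mathrm it\sigma_n)\,e^{\mathrm its_n}\varphi(\Theta_n)\big\}=O(|D_n|^{-1/2}).
$$
The variables $s_n$ and $\sigma_n$ have bounded second moments, so we may pass to the limit. The conditional characteristic function $\varrho$ of $\langle c,\Xi\rangle$ given $(\nu_1,\dots,\nu_p,\Sigma)$ therefore solves $\varrho'(t)=-t\langle c,\Sigma c\rangle\varrho(t)$. This proves (c). ∎

## Appendix B. Identification

Assume C.1–C.4 and fix an outcome for which Lemma 3 holds. In this appendix, "almost surely" refers to $\eta^*$. Exponentials and logarithms of vectors are taken coordinatewise.

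For a parameter vector $\delta$, write
$$
\delta_0(Z)=(\delta_{i0}^\top Z)_{i\le p},\qquad U_\delta(i\mid y)=U_\delta\{y\cup(0,i)\}-U_\delta(y).
$$
We use two consequences of C.4.

* **(O1)** If $a(Z)^\top S=0$ almost surely, then $a(Z)\in L^\perp$ almost surely.
* **(O2)** Let $Z'$ be an independent copy of $Z$. If $\delta_0(Z-Z')$ almost surely has equal entries, then $\delta_{10}=\dots=\delta_{p0}$.

In case (P), write $\Delta=\Psi^\delta$ and let $\Delta_i(r)$ be its $i$th row. If the rows of $\Delta(r)$ are equal for almost every $r$, then so are all its entries, because $\Delta(r)=\Delta(-r)^\top$.

In case (G) we use configurations whose lags are shorter than $\min_{i,j}R_{ij}/2$. Then $U_\delta(i\mid y)$ depends only on the vector $\mathbf n=(n_1,\dots,n_p)$ of type counts. Fix an integer $n_*\ge 2\max c_{ij}+1$ and put $\rho_i=\sum_{l=1}^p\delta_{il}c_{il}$. The definition of (G) gives
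$$
U_\delta(i\mid\mathbf n)=\rho_i\qquad\text{if all }n_l\ge n_*, \tag{10}
$$
and
$$
U_\delta(i\mid\mathbf n)=\rho_i-\delta_{ij}c_{ij}+1(i=j)\,\theta^\top\mathbf n\qquad\text{if }n_j=0\text{ and }n_l\ge n_*\text{ for }l\ne j. \tag{11}
$$
Here $\theta_j=0$ and $\theta_l=\delta_{lj}\min(1,c_{lj})$ for $l\ne j$. When the lags tend to zero, the product in (7) tends in probability to $S^{\mathbf n}=\prod_lS_l^{n_l}$.

In (7), a wrong interaction acts as a type-dependent translation of $\log\xi^*$. The next lemma shows that such translates cannot cancel.

**Lemma 4.** *Let $(\ell_I)$ be finitely many bounded random variables with sign vector $\sigma$. Let $\Upsilon$ be a bounded random vector and let the $\theta_I$ be distinct vectors. Suppose that*
$$
\mathbb E^*\Big\{w\sum_I\ell_I\,f(\sigma,\Upsilon+\theta_I)\Big\}=0
$$
*for all bounded measurable $f$. Then every $\ell_I$ vanishes almost surely.*

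*Proof.* Suppose that $\sigma=\sigma_0\ne0$ with positive probability. Choose $\mu$ so that the numbers $\mu^\top\theta_I$ are distinct. Let $I_0$ maximize them among the $I$ with $\sigma_{0,I}\ne0$, and let $t_*$ be the essential supremum of $\mu^\top\Upsilon$ on $\{\sigma=\sigma_0\}$. Take
$$
f(\sigma,s)=1(\sigma=\sigma_0,\ \mu^\top s>t_*+\mu^\top\theta_{I_0}-\varepsilon).
$$
For small $\varepsilon>0$, only the term $I_0$ survives. It has one sign and is non-zero with positive probability, which is a contradiction. ∎

**Lemma 5 (global identification).** *For any $\beta'$, the column space $L'$ of $H(\beta')$ has dimension at least $q$. If $L$ is irreducible and $\dim L'=q$, then $\beta'=\beta$ and $L'=L$.*

*Proof.* Put $\delta=\gamma-T\beta'$ and $\tilde S=e^{\delta_0(Z)}\odot S$, and let $b\in L'^\perp$. By the choice of the $h_m$, we have $\sum_ib_ie^{-\beta'^\top t_i}\nu_i=0$. So (7) holds with
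$$
F_i=b_i\exp\{\delta_{i0}^\top Z+U_\delta(i\mid y)\}.
$$
To conclude that $\beta'=\beta$, we must show that $\delta$ is type-blind.

**Case (P).** Let $r$ be a continuity point of $\Delta$ with $\|r\|<R$. By continuity, (7) holds when each lag is either $0$ or $r$. Taking linear combinations gives
$$
\mathbb E^*\Big[w\sum_ib_i\tilde S_i\,f\big\{Z,\ e^{\Delta_i(0)}\odot S,\ e^{\Delta_i(r)}\odot\xi^*(r)\big\}\Big]=0 \tag{12}
$$
for all polynomials $f$. The left side integrates $f$ against a finite signed measure with compact support. Hence (12) holds for all bounded measurable $f$.

Partition $\mathcal M$ into classes $I$ on which the rows $\Delta_i(0)$ agree, and put $\ell_I=\sum_{i\in I}b_i\tilde S_i$. Since $\Delta(0)$ is symmetric, each of its rows is constant on each class. Replacing $S$ by $e^{\Delta_i(0)}\odot S$ therefore leaves the signs of all the $\ell_I$ unchanged.

Lemma 4 thus applies with $\Upsilon=\log S$ and gives $\ell_I=0$. This holds for every $b\in L'^\perp$, so by (O1),
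$$
\mathbf 1_I\odot e^{\delta_0(Z)}\odot L\subseteq L'\quad\text{almost surely, for every class }I.
$$
Hence $\dim L'\ge\sum_I\dim(\mathbf 1_I\odot L)\ge q$.

Now let $L$ be irreducible and $\dim L'=q$. Then $L=\bigoplus_I\mathbf 1_I\odot L$, so there is only one class. Thus $\Delta(0)$ has equal entries and $L'=e^{\delta_0(Z)}\odot L$ almost surely. It follows that $e^{\delta_0(Z-Z')}\odot L=L$. By Lemma 1 and (O2), the $\delta_{i0}$ are equal, and so $L'=L$.

Next, partition $\mathcal M$ according to the rows of $\Delta(r)$ and define $\ell_I$ as before. Multiplication by $e^{\Delta_i(0)}$ is now multiplication by a positive scalar, so it again preserves the signs. Lemma 4 with $\Upsilon=\log\xi^*(r)$ gives $\ell_I=0$, and hence $\mathbf 1_I\odot L\subseteq L$. So there is one class, the rows of $\Delta(r)$ are equal, and $\delta$ is type-blind.

**Case (G).** Letting the lags tend to zero in (7) gives
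$$
\mathbb E^*\Big\{w\,f(Z)\,S^{\mathbf n}\sum_ib_i\tilde S_i\,e^{U_\delta(i\mid\mathbf n)}\Big\}=0. \tag{13}
$$
The monomials with all exponents at least $n_*$ span a dense subspace of the continuous functions on $[\kappa^{-1},\kappa]^p$. So (10) yields
$$
\sum_ib_ie^{\rho_i}\tilde S_i=0\quad\text{almost surely}. \tag{14}
$$
By (O1), $e^{\rho+\delta_0(Z)}\odot L\subseteq L'$, and hence $\dim L'\ge q$.

Let $L$ be irreducible and $\dim L'=q$. As in case (P), the $\delta_{i0}$ are equal. Thus $L'=e^\rho\odot L$, which is irreducible. Fix $j$ and use Lemma 1 to choose $b\in L'^\perp$ with $b_j\ne0$.

Put $w'=w\prod_{l\ne j}S_l^{n_*}$. By (11) and (13), there is a constant $c'>0$ such that
$$
\mathbb E^*\Big[w'\Big\{f(S)\sum_{i\ne j}b_i\tilde S_ie^{\rho_i-\delta_{ij}c_{ij}}+c'b_j\tilde S_j\,f(e^\theta\odot S)\Big\}\Big]=0
$$
for every polynomial $f$ that does not involve coordinate $j$. The same then holds for every continuous such $f$.

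Suppose that $\theta\ne0$. Let $t_*$ be the essential supremum of $\theta^\top\log S$, and take $f(s)=(\theta^\top\log s-t_*)_+$. The first term vanishes. The second has one sign and is non-zero with positive probability. This is impossible, so $\theta=0$. As $j$ was arbitrary, $\delta_{lj}=0$ whenever $l\ne j$.

By (14), the sum in (13) under (11) now equals $b_j\tilde S_je^{\rho_j}(e^{-\delta_{jj}c_{jj}}-1)$. This forces $\delta_{jj}=0$. So $\delta$ is type-blind, $\rho=0$ and $L'=L$. ∎

**Lemma 6 (non-singular sensitivity).** *Let $L$ be irreducible and assume C.5. Then the linear map*
$$
J(\dot\beta,M)=P\,\partial H(\beta)\dot\beta+MH(\beta),\qquad M=PM(I_p-P),
$$
*is injective.*

*Proof.* Suppose that $J(\dot\beta,M)=0$. Put $\delta=-T\dot\beta$, and for $b\in L^\perp$ put $\dot b=M^\top b\in L$. Then
$$
\sum_i(b_i\delta^\top v_i+\dot b_i)\,e^{-\beta^\top t_i}\nu_i=0 .
$$
Multiply by $e^{-\gamma^{\circ\top}v_i}$, which does not depend on $i$ outside a null set. This shows that (7) holds with
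$$
\sum_iS_iF_i=\ell_0+\sum_ib_iS_i\,U_\delta(i\mid y),\qquad \ell_0=\{b\odot\delta_0(Z)+\dot b\}^\top S .
$$

It suffices to prove that the interaction part of $\delta$ is type-blind. Indeed, the last sum then vanishes because $b^\top S=0$. Letting the lags tend to zero in (7) gives $\ell_0=0$. By (O1),
$$
b\odot\delta_0(Z)+\dot b\in L^\perp,
$$
so $b\odot\delta_0(Z-Z')\in L^\perp$ for all $b\in L^\perp$. By Lemma 1 and (O2), the $\delta_{i0}$ are equal. Then $\delta$ is type-blind and lies in the range of $T$, so $\dot\beta=0$. Finally, $\dot b\in L\cap L^\perp$ for every $b$, so $M=0$.

**Case (G).** Fix $j$ and choose $b$ with $b_j\ne0$. By (11),
$$
\mathbb E^*\{wS^{\mathbf n}(\ell_1+b_jS_j\,\theta^\top\mathbf n)\}=0,
$$
where $\ell_1$ is bounded and does not depend on $\mathbf n$. If $\theta_l\neq0$, the bracket has a fixed strict sign for large $n_l$, which is impossible. Hence $\delta_{lj}=0$ whenever $l\ne j$.

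As in (14), equation (10) gives $\ell_0+\sum_ib_iS_i\rho_i=0$. Under (11) we are then left with $\delta_{jj}c_{jj}b_j\mathbb E^*(wS^{\mathbf n}S_j)=0$, so $\delta_{jj}=0$.

**Case (P).** Put $\chi=b\odot S$. In (7), place $k$ points of type $j$ at a continuity point $r$ of $\Delta$, and any number of points at $0$. Taking linear combinations gives
$$
\mathbb E^*\Big[w\,\xi_j^*(r)^k\Big\{\big(\ell_0+k[\chi^\top\Delta(r)]_j\big)f(S)+\sum_l[\chi^\top\Delta(0)]_l\,S_l\,\partial_lf(S)\Big\}\Big]=0 \tag{15}
$$
for polynomials $f$, and by approximation for all $C^1$ functions. We show that $\chi^\top\Delta(r)=0$ almost surely for every $b$. Since the values of $S$ span $L$, Lemma 1 then implies that the rows of $\Delta(r)$ are equal, as required.

*Under C.5(a).* Let $\Gamma$ be the jump of $\Delta$ across a sphere, and let $r_0$ lie on that sphere. Take $k=1$, let $r$ tend to $r_0$ from each side, and subtract. This gives
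$$
\mathbb E^*\{w\,\xi_j^*(r_0)\,[\chi^\top\Gamma]_j\,f(S)\}=0 .
$$
The choice $f(S)=[\chi^\top\Gamma]_j$ shows that $\chi^\top\Gamma=0$. Since $\Delta$ vanishes near $\|r\|=R$, summing over the jumps proves the claim.

*Under C.5(b) or (c).* We first show that the entries of $\chi^\top\Delta(0)$ are equal. Take $k=0$ and $f=f_0f_1$ in (15), where $f_0$ vanishes on the support of $S$. As $f_1$ is arbitrary,
$$
\sum_l[\chi^\top\Delta(0)]_l\,S_l\,\partial_lf_0(S)=0\quad\text{almost surely}. \tag{16}
$$

* Under (b), take $f_0(s)=b^\top s$. Then $(b\odot s)^\top\Delta(0)(b\odot s)$ vanishes almost surely at $s=S$, and hence on all of $L$. Lemma 1 gives $2\Delta_{il}(0)=\Delta_{ii}(0)+\Delta_{ll}(0)$. Since $\sum_i\chi_i=0$, the entries of $\chi^\top\Delta(0)$ are equal.
* Under (c), the rays meet $[\kappa^{-1},\kappa]^p$ in disjoint compact segments. Take for $f_0$ any linear form vanishing on one ray, multiplied by a smooth cut-off that isolates its segment. Then (16) says that $S\odot\Delta(0)\chi$ is parallel to $S$, which is the same conclusion.

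By Euler's identity, the last sum in (15) therefore vanishes when $f$ is homogeneous of degree zero.

Suppose now that $[\chi^\top\Delta(r)]_j$, which is a linear form in $S$, is positive with positive probability. For small $\varepsilon>0$, there is a smooth $f\ge0$, homogeneous of degree zero and not almost surely zero, supported where this form is at least $\varepsilon\|S\|$. Recall that $\ell_0$ is bounded and $\|S\|$ is bounded below. So for large $k$ the integrand in (15) is non-negative and not almost surely zero, which is a contradiction. Negative values are excluded by replacing $b$ with $-b$. ∎

## Appendix C. Proof of Theorem 1

It suffices to argue along the subsequences of Lemma 3, where convergence is almost sure.

**(i)** For $q'<q$, the function $\Phi_{n,q'}$ converges uniformly on $\mathcal B$ to a continuous function, which is strictly positive by Lemma 5. On the other hand, eventually
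$$
\Phi_{n,q}(\beta)\le\|PH_n(\beta)\|^2=\|\Xi_n\|^2/|D_n|\le\tau_n .
$$
Hence $\hat q_n=q$ eventually.

**(ii)** By the last display, any limit point $(\beta',P')$ of $(\hat\beta_n,\hat P_n)$ satisfies $P'H(\beta')=0$ with $\operatorname{rank}P'=p-q$. So $H(\beta')$ has rank at most $q$, and Lemma 5 gives $(\beta',P')=(\beta,P)$.

**(iii)** For $M=PM(I_p-P)$, let $P(M)$ be the orthogonal projection onto $\{b+M^\top b:b\in L^\perp\}$. This is a smooth chart for the projections of rank $p-q$ near $P$, and
$$
P(M)=P+M+M^\top+O(\|M\|^2).
$$
Write $\vartheta=(\beta',M)$, $\vartheta_0=(\beta,0)$ and $e_n(\vartheta)=P(M)H_n(\beta')$. The derivative of $e_n$ converges uniformly near $\vartheta_0$ to a continuous limit. At $\vartheta_0$ this limit is $J$, because $M^\top H(\beta)=M^\top PH(\beta)=0$.

By (ii), the estimate $\hat\vartheta_n$ is eventually an interior minimizer of $\|e_n\|^2$. Thus
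$$
\partial e_n(\hat\vartheta_n)^*e_n(\hat\vartheta_n)=0,\qquad e_n(\hat\vartheta_n)=|D_n|^{-1/2}\Xi_n+\bar J_n(\hat\vartheta_n-\vartheta_0),
$$
where $\bar J_n\to J$ is the mean of $\partial e_n$ over the segment from $\vartheta_0$ to $\hat\vartheta_n$. By Lemma 6, $J^*J$ is invertible, and so
$$
|D_n|^{1/2}(\hat\vartheta_n-\vartheta_0)\to-(J^*J)^{-1}J^*\Xi .
$$
This proves the rate.

Let $K$ be the $\dot\beta$-component of $(J^*J)^{-1}J^*$, so that $\hat K_n\to K$. Substituting the estimates in $\zeta_Q$ changes it by at most $\|\hat\vartheta_n-\vartheta_0\|$ times a member of a local family. Lemma 3(a) then gives $\hat\Sigma_n\to\Sigma$, and hence $\hat V_n\to V=K\Sigma K^*$.

Since $K$ is a function of $\nu_1,\dots,\nu_p$, Lemma 3(c) shows that $-K\Xi$ is $N(0,V)$ given $V$. Under the eigenvalue condition, $V$ is almost surely positive definite, and the last assertion follows. ∎

Finally, suppose that the true parameter is $\gamma_n\to\gamma$, with contrasts $\beta_n$. We then define $\zeta_Q$ at $\beta_n$ and expand around $(\beta_n,0)$. All constants are uniform and the limits are unchanged, so the theorem holds with $\beta_n$ in place of $\beta$.

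## Appendix D. Proof of Theorem 2

Write $g_{\gamma',\xi'}$ for the unnormalized density and $\mathbb P_{\gamma',\xi'}$ for the law on $W_n$. Put
$$
\epsilon=\epsilon_n,\qquad \alpha=\alpha_n=(\epsilon_n\log|W_n|)^{1/4}.
$$
Call a field *admissible* if it has the form
$$
\xi''(u)=(1-\alpha)\xi(u)+\frac\alpha q\sum_{k=1}^qt_k(u)s^k
$$
with measurable $t_k(u)\in[1/2,3/2]$. Let $\bar\xi$ be the admissible field with all $t_k=1$.

**Step 1: admissible fields are limits of mixtures.** Fix $n$, an admissible field $\xi''$ and $\gamma'\in\{\gamma,\gamma_n\}$. Divide $W_n$ into small congruent cubes. Independently in each cube, set $\xi'=\xi$ with probability $1-\alpha$, and set $\xi'=t_ks^k$ with probability $\alpha/q$ for each $k$.

If the points of $y$ lie in different cubes, then the mean of $g_{\gamma',\xi'}(y)$ is $g_{\gamma',\xi''}(y)$. As the mesh tends to zero, the probability that $\xi'\in\mathcal F_n(\alpha)$ tends to one. By (4) and dominated convergence,
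$$
\mathbb E\big[g_{\gamma',\xi'}\,1\{\xi'\in\mathcal F_n(\alpha)\}\big]\to g_{\gamma',\xi''}
$$
in mean with respect to the Poisson process. After normalization, the left side is a mixture of the laws $\mathbb P_{\gamma',\xi'}$ with $\xi'\in\mathcal F_n(\alpha)$. Hence, for every measurable $0\le\varphi\le1$,
$$
\mathbb E_{\gamma',\xi''}\varphi\le\sup_{\xi'\in\mathcal F_n(\alpha)}\mathbb E_{\gamma',\xi'}\varphi. \tag{17}
$$

**Step 2: a Gaussian field absorbs the change of parameter.** We use the Hubbard–Stratonovich identity (Hubbard, 1959). Let $G$ be a continuous centred Gaussian field with covariance $\epsilon\psi$, and put
$$
\Gamma=G-\epsilon\psi(0)/2+\epsilon a^\top z,\qquad \xi^G=\bar\xi+(e^\Gamma-1)\,\mathbf 1_I\odot\bar\xi .
$$
Then $\mathbb E\prod_{u\in x_I}e^{\Gamma(u)}=\exp\{\epsilon\dot\gamma^\top v(y)\}$, and therefore
$$
\mathbb E\,g_{\gamma_n,\xi^G}(y)=g_{\gamma,\bar\xi}(y).
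$$

Give $(G,Y)$ the joint law with density proportional to $g_{\gamma_n,\xi^G}(y)$ with respect to the product of the Gaussian and Poisson laws. Under this joint law:

* $Y$ has law $\mathbb P_{\gamma,\bar\xi}$;
* given $G$, the pattern $Y$ has law $\mathbb P_{\gamma_n,\xi^G}$;
* given $Y$, the field $G$ is Gaussian with covariance $\epsilon\psi$ and mean $\epsilon\sum_{u\in X_I}\psi(\cdot-u)$.

By Lemma 2 and a union bound over unit cubes, this mean is $O_{\mathbb P}(\epsilon\log|W_n|)$ uniformly on $W_n$. The supremum of a continuous centred Gaussian field over a unit cube has Gaussian tails. So the centred part of $G$ is uniformly $O_{\mathbb P}\{(\epsilon\log|W_n|)^{1/2}\}$. Altogether,
$$
\sup_{W_n}|\Gamma|=O_{\mathbb P}(\alpha^2).
$$

Since $\mathbf 1_I\odot L\subseteq L$, the difference $\xi^G-\bar\xi$ takes values in $L$. Its coordinates in the basis $s^1,\dots,s^q$ are uniformly $O_{\mathbb P}(\alpha^2)$. Hence $\xi^G$ is admissible with probability tending to one.

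Apply (17) to $\bar\xi$ and, conditionally on $G$, to $\xi^G$. This gives
$$
\mathbb E_{\gamma,\bar\xi}\varphi_n\le\sup_{\xi'\in\mathcal F_n(\alpha)}\mathbb E_{\gamma,\xi'}\varphi_n,\qquad
\mathbb E_{\gamma,\bar\xi}(1-\varphi_n)\le\sup_{\xi'\in\mathcal F_n(\alpha)}\mathbb E_{\gamma_n,\xi'}(1-\varphi_n)+o(1).
$$
The left sides add up to one. ∎
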